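# Energy Relaxation Buys Effective Depth $K$ at Cost $K^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular predictive coding networks are meant to gain depth from the time they spend minimizing an energy. For contractive loops, the minimizer is known to be the fixed point of a deep equilibrium model. We determine how much relaxation is needed to reach it. Let the contraction factor be $1-1/K$, so that $K$ successive layer applications lower the energy by a constant factor, while gradient flow can need time $K^2$. We prove that (i) inertial relaxation with friction $K^{-1/2}$ takes time $O(K^{3/2})$ on every such loop, although the energy is nonconvex, and no friction schedule does better in the worst case; (ii) the optimal number of rounds of energy queries is $\Theta(K^{3/2}\min\{\Lambda,K\}^{1/2})$, where $\Lambda\ge1$ bounds the nonlinearity of the loop; and (iii) a cost linear in $K$ is recovered by methods that read out the prediction errors. For one-vertex loops, the lower bound in (ii) holds against arbitrary algorithms with parallel queries and derivatives of every order. For longer loops, it holds against all methods that move in the span of gradients and Hessian–vector products. In the worst case, the best relaxation run for time $T$ therefore gives an effective depth of order $T^{2/3}$.

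## 1 Introduction

Predictive coding (PC) performs inference by lowering a sum of squared prediction errors [1]. Salvatori and Forasassi [2] recently proposed closing a shallow PC network into a loop, so that depth comes from the duration of this process. They prove that, when the layers are contractions, the energy has a single stationary point, which is the fixed point of the corresponding deep equilibrium model (DEQ) [3]. This makes the proposal attractive for analog hardware, where minimizing an energy is something the device does by itself.

Their theorem compares final states and does not say how long they take to reach. In their experiments, the free equilibrium is computed by sweeps or Anderson acceleration, and depth is counted in sweeps. Both procedures overwrite activities with predictions, whereas a system that only feels the force $-\nabla E$ never sees the predictions themselves. This leaves open the quantitative form of their central claim:

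> **Question.** How much effective depth does a given amount of energy relaxation provide, if the dynamics are chosen as well as possible?

Write the contraction factor as $1-1/K$. Overwriting activities costs $K$ steps, and gradient descent costs $K^2$. For affine loops, momentum closes this gap. For nonlinear loops, the known global guarantee rests on a Polyak–Łojasiewicz (PL) inequality, which by itself allows no acceleration [4]. We show that the answer lies strictly between the two. Our contributions are as follows:

- We prove that inertial relaxation converges globally in time $O(K^{3/2})$ on every contractive loop, and that this is optimal among friction schedules.
- We give discrete algorithms that need $O(K^{3/2})$ rounds when the nonlinearity is bounded, and $O(K^2)$ with no bound on curvature at all.
- We construct smooth contractive loops on which both bounds are attained, as is every bound in between. This is the main technical step: one hidden unit cancels the contribution of all other prediction errors to the energy, without breaking contractivity.

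| Method | Worst-case cost of halving the energy |
|---|---|
| Overwriting activities with predictions | $K$ |
| Momentum, affine loops only | $K$ |
| Gradient flow | $K^2$ |
| **Best relaxation, bounded nonlinearity** | $\mathbf{K^{3/2}}$ |
| **Best discrete relaxation, no curvature bound** | $\mathbf{K^{2}}$ |

## 2 Background

### 2.1 Circular Predictive Coding

A loop has value nodes $x=(x_1,\dots,x_L)$ and edge maps $\phi_1,\dots,\phi_L$, with the input absorbed into $\phi_L$. Its predictions, errors and energy are
$$
S(x)=\bigl(\phi_1(x_L),\phi_2(x_1),\dots,\phi_L(x_{L-1})\bigr),\qquad r(x)=x-S(x),\qquad E(x)=\tfrac12\|r(x)\|^2 .
$$
The decoder is applied after the loop settles and plays no role here. For $L=1$, the energy is the squared fixed-point residual of a DEQ. As in [2], every $\phi_i$ is $C^1$ and $q$-Lipschitz with $q<1$, so the same holds for $S$. Relaxation starts from $x=0$.

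**Effective depth.** Let $K=1/(1-q)$. The update $x\leftarrow S(x)$ passes the state through one more layer and satisfies $\|r(S(x))\|\le q\|r(x)\|$. Thus $K$ layers lower the residual by a factor of $e$. We say that a relaxation provides depth $D$ if it guarantees the reduction $q^D$ that $D$ layers guarantee.

**Nonlinearity.** Let $J_S$ be the Jacobian of $S$. For $\Lambda\in[1,\infty]$, we write $\mathcal C_L(K,\Lambda)$ for the class of loops with $L$ vertices, of any width, such that
$$
\operatorname{Lip}(J_S)\,\|r(0)\|\le\Lambda .
$$
This quantity does not change when the state is rescaled. The value $\Lambda=\infty$ imposes no condition.

### 2.2 Relaxation Methods

A *local query* at $x$ returns the germ of $E$ at $x$, and so its value and derivatives of every order. An *energy-based algorithm* learns about the loop only through local queries. It works in *rounds*, each a finite batch of queries chosen from the earlier answers. Its memory and computation are unrestricted.

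A *span method* receives values, gradients and Hessian–vector products. It chooses its query points, test vectors and output in the linear span of the vectors already returned. Gradient descent, heavy-ball and Nesterov momentum, conjugate gradients, L-BFGS and Newton–Krylov methods all have this form.

## 3 Methods

**Inertial relaxation.** We give each value node unit mass and let it move from rest under
$$
\ddot x+\lambda\dot x+\nabla E(x)=0,\qquad \lambda=K^{-1/2}. \tag{1}
$$
This is Polyak's heavy ball [5]. The friction is much larger than the value $\lambda\asymp1/K$ that is optimal for quadratic energies.

**Discretization.** On a nonconvex energy, a finite step can inject more energy than the friction removes. Algorithm 1 prevents this by choosing where along the step the force is evaluated.

> **Algorithm 1** (for $1\le\Lambda\le K$). Set $\lambda=K^{-1/2}$, $h=1/(4\sqrt\Lambda)$ and $x=v=0$. Repeat:
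>
> 1. *Friction.* Set $\bar v=(1-\lambda h)v$.
> 2. *Coast.* If $E(x+h\bar v)\le(1-h\lambda^3/512)E(x)$, set $(x,v)\leftarrow(x+h\bar v,\bar v)$ and end the iteration.
> 3. *Search.* Let $\omega(\tau)=e^{-\tau}\bigl(E(x+\tau h\bar v)-E(x)\bigr)$. Bisect $[0,1]$, keeping the half with the larger increment of $\omega$, until the length is at most $1/(128K)$. Let $\tau$ be the left endpoint.
> 4. *Kick.* With $\tilde x=x+\tau h\bar v$ and $g=\nabla E(\tilde x)$, set $(x,v)\leftarrow(\tilde x-h^2g,\ \bar v-hg)$.

One iteration takes $O(\log K)$ sequential queries, or a single round of $O(K)$ queries on a segment. When $\Lambda>K$, a random point replaces the search.

> **Algorithm 2** (for any $\Lambda$). Set $\lambda=K^{-1/2}$, $h=\lambda/128$ and $x=v=0$. Repeat: set $\bar v=(1-\lambda h)v$, draw $\tau$ uniformly from $[0,1]$, let $\tilde x=x+\tau h\bar v$ and $g=\nabla E(\tilde x)$, and set $(x,v)\leftarrow(x+h\bar v,\ \bar v-hg)$.

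## 4 Theoretical Results

We state the results informally here. Appendix A gives the precise versions and the proofs.

**Theorem 1 (Continuous time).** *On every contractive loop, the dynamics (1) reduce the energy by a factor $\epsilon$ in time $O(K^{3/2}\log(1/\epsilon))$. For every fixed $L$, there is a smooth loop in $\mathcal C_L(K,1)$ on which every friction schedule $\lambda(t)\ge0$ needs time $\Omega(K^{3/2})$ to remove one percent of the energy.*

The upper bound uses a property that general PL functions lack. The vector $-r(x)$ is always a descent direction, and it is a $2$-Lipschitz function of $x$ however rough the gradient is. Momentum accumulates along this direction even though the dynamics never observe it.

**Theorem 2 (Query complexity).** *For $\Lambda\in[1,\infty]$ and fixed $L$, the optimal number of rounds needed to halve the energy on $\mathcal C_L(K,\Lambda)$ is*
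$$
\Theta\bigl(K^{3/2}\min\{\Lambda,K\}^{1/2}\bigr).
$$
*This holds among span methods for every $L$, and among all energy-based algorithms for $L=1$. It is attained by Algorithms 1 and 2.*

For bounded $\Lambda$, the PL condition number of the energy is of order $K^2$. The optimal cost is its $3/4$ power, between the square root for convex functions and the first power for general PL functions.

The hard loop sends a signal through about $K$ blocks of neurons. Each block must move a unit distance, in a direction orthogonal to the earlier ones, so momentum gained in one block is useless in the next. The prediction error at the front of the signal is of order one. A hidden unit adjusts its own error to cancel this in the total energy, and leaves a force of order $1/K$. Under that force, a unit mass needs time $\sqrt K$ to cross a block. To defeat arbitrary algorithms, we spread each block over $W\asymp\min\{\sqrt{\Lambda K},K\}$ coordinates, which the energy reveals one at a time.

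Some restriction on the algorithm is necessary for longer loops.

**Proposition 1 (Reading the errors).** *If $L\ge3$, an algorithm that perturbs one vertex at a time can recover the predictions from gradients of the energy. It reduces the energy by a factor $\epsilon$ in $O(K\log(1/\epsilon))$ rounds.*

This algorithm reconstructs the map $S$ and iterates it. It shows that the extra factor $\sqrt K$ is the cost of treating the network only as an energy landscape.

**Scope.** The results are worst-case statements about the free phase, and we do not claim that trained networks attain the lower bounds. Randomized algorithms are assumed to query inside a ball of arbitrary radius fixed in advance; deterministic algorithms and span methods need no such assumption. If single queries are counted instead of rounds, the upper and lower bounds differ by at most a factor $\log K$.

## 5 Related Works

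Accelerated rates for PC inference are available for linearized energies and small nudges [6]. Seely and Gould [7] change the dynamics by adding dual variables, and analyze the rate in linear networks. The standard lower bound for PC counts the steps that an error needs to cross the graph [8], which says little about a short loop. When $S$ itself can be queried, order $K$ evaluations are optimal [9], even with higher derivatives [10]. Descent on a squared residual also appears in game dynamics, where it is analyzed through the PL inequality [11]. Under that inequality, momentum accelerates locally [12], but no first-order method accelerates globally [4]. To our knowledge, neither a global rate better than $K^2$ nor an oracle lower bound above $K$ was known for nonlinear contractive loops.

Several of our tools are borrowed. Adding a small cross term to the mechanical energy is classical [13], and here we pair the velocity with the residual. The line search follows an idea used for quasar-convex functions [14], and the random evaluation point comes from nonsmooth optimization [15, 16]. Revealing one coordinate at a time through a smoothed maximum, and hiding coordinates by a random rotation, are standard in oracle lower bounds [17–20]. The new step is to realize such a function exactly as the squared residual of a smooth contraction.

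## 6 Conclusion

Relaxation and fixed-point iteration reach the same state at different costs. In the worst case, time $T$ provides depth of order $T^{1/2}$ under gradient flow and $T^{2/3}$ under optimally damped inertial relaxation, and more elaborate optimizers do not improve the latter exponent. For hardware, this gives a friction setting with a global guarantee, and it quantifies the advantage of circuits that propagate predictions directly. The cost of a finite nudge, whose equilibrium has nonzero energy, remains open.

## A Formal statements and proofs

### A.1 Setting

We keep the notation of Section 2 and write $E_0=E(0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

**Lemma 1 (The residual is a descent direction).** *The map $r$ is $2$-Lipschitz. At every state, $g=\nabla E$ satisfies*
$$
\|g\|\le2\|r\|,\qquad \langle g,r\rangle\ge\|r\|^2/K,\qquad \langle g,r\rangle\ge\tfrac12\|g\|^2+E/K .
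$$

*Proof.* We have $g=r-J_S^\top r$ and $\|J_S\|\le q$, which gives all claims but the last. For the last, expand $\|r-g\|^2\le q^2\|r\|^2$ and use $1-q^2\ge1/K$. $\square$

In particular, gradient flow satisfies $E(x(t))\le E_0e^{-2t/K^2}$, with equality for the scalar loop $S(x)=qx+1$.

### A.2 Upper bounds

**Theorem 3 (Formal version of the upper bounds).** *Consider a loop in $\mathcal C_L(K,\Lambda)$.*

1. *Every solution of (1) starting from rest at $0$ satisfies $E(x(t))\le\frac43E_0\exp\bigl(-t/(5K^{3/2})\bigr)$.*
2. *If $\Lambda\le K$, then after $m$ iterations of Algorithm 1, $E\le2E_0\exp\bigl(-mh/(700K^{3/2})\bigr)$.*
3. *For every $\Lambda\le\infty$, Algorithm 2 satisfies the same bound in expectation, with its own value of $h$.*

*Proof.* Throughout, $\lambda^2=1/K$. For $0<a<1$, define
$$
\Phi(x,v)=E(x)+\tfrac12\|v\|^2+a\langle v,r(x)\rangle .
$$
It lies between $(1-a)$ and $(1+a)$ times $E+\frac12\|v\|^2$.

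*Step 1: continuous time.* Take $a=\lambda/4$ and $v=\dot x$. By Lemma 1,
$$
\dot\Phi=-\lambda\|v\|^2+\tfrac\lambda4\bigl(\langle v,(I-J_S)v\rangle-\langle\nabla E,r\rangle-\lambda\langle v,r\rangle\bigr)
\le-\tfrac\lambda2\|v\|^2-\tfrac{\lambda^3}4\|r\|^2+\tfrac{\lambda^2}4\|v\|\|r\| .
$$
The last term is at most $\frac\lambda8(\|v\|^2+\lambda^2\|r\|^2)$. Hence $\dot\Phi\le-\frac{\lambda^3}4(E+\frac12\|v\|^2)\le-\frac{\lambda^3}5\Phi$, which proves part 1.

*Step 2: estimates common to both algorithms.* Now take $a=\lambda/64$. Consider an iteration $(x,v)\to(x^+,v^+)$, and put $R=\|r(x)\|$. In both algorithms $h\le\frac14$. The friction step gives
$$
\Phi(x,\bar v)-\Phi(x,v)\le-\tfrac{\lambda h}2\|v\|^2+a\lambda h\|v\|R\le-\tfrac{\lambda h}4\|v\|^2+\tfrac1{64}ah\lambda^2R^2. \tag{2}
$$
In a kick, and in every iteration of Algorithm 2, we have $v^+=\bar v-hg$. Moreover, both $\|x^+-x\|$ and $\|x^+-\tilde x\|$ are at most $h\|v\|+h^2\|g\|$. Therefore
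$$
\begin{aligned}
a\langle v^+,r(x^+)\rangle-a\langle\bar v,r(x)\rangle
&\le2ah(\|v\|+h\|g\|)^2-ah\langle g,r(\tilde x)\rangle\\
&\le ah\bigl(5\|v\|^2-\tfrac14\|g\|^2-\tfrac14\lambda^2R^2\bigr),
\end{aligned}\tag{3}
$$
where we used Lemma 1 and $E(\tilde x)\ge R^2/4-2h^2\|v\|^2$.

We will show that each iteration changes $\Phi$ by at most
$$
-\tfrac3{64}\bigl(\lambda h\|v\|^2+ah\lambda^2R^2\bigr)\le-\tfrac{1}{700}h\lambda^3\,\Phi(x,v). \tag{4}
$$
Parts 2 and 3 then follow by induction.

*Step 3: Algorithm 2.* The mean of $h\langle g,\bar v\rangle$ over $\tau$ is exactly $E(x^+)-E(x)$. After friction, the expected change of $E+\frac12\|v\|^2$ is therefore $\frac{h^2}2\mathbb E\|g\|^2$. Since $h=a/2$, this is cancelled by the gradient term of (3). Adding (2) and (3) gives (4) in expectation.

*Step 4: Algorithm 1.* By induction $\Phi\le E_0$, so $\|r\|\le2\|r(0)\|$ on the segments $[x,x+h\bar v]$ and $[\tilde x,x^+]$. Along them, $\nabla E$ is Lipschitz with constant $4+2\Lambda\le3/(8h^2)$. Put $\Delta=h\lambda^3E(x)/512=ah\lambda^2R^2/16$.

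A coasting step changes $\Phi(\cdot,\bar v)$ by at most $-\Delta+2ah\|v\|^2$. Together with (2), this gives (4).

Otherwise, let $e(\tau)=E(x+\tau h\bar v)$, so that $\omega(1)-\omega(0)\ge-\Delta\exp(-1)$. Bisection does not decrease the average slope of $\omega$. By the mean value theorem, the final interval contains a point at which $e-e'\le e(0)+\Delta$. The function $e-e'$ has Lipschitz constant at most $2hR\|v\|+\|v\|^2$, and the interval has length at most $\lambda^2/128$. Since $h\ge\lambda/4$, the arithmetic–geometric mean inequality bounds the product of these two numbers by $\Delta+\lambda h\|v\|^2/8$. Thus
$$
E(\tilde x)-h\langle g,\bar v\rangle\le E(x)+2\Delta+\tfrac{\lambda h}8\|v\|^2 .
$$
The gradient step gives $E(x^+)\le E(\tilde x)-\frac{h^2}2\|g\|^2$, and hence
$$
E(x^+)+\tfrac12\|v^+\|^2\le E(x)+\tfrac12\|\bar v\|^2+2\Delta+\tfrac{\lambda h}8\|v\|^2 .
$$
Adding (2) and (3) gives (4). $\square$

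### A.3 The landscape

We first build the function that the algorithm will see. Section A.4 realizes it as the energy of a loop.

**The chain.** Take an integer $W\ge10^5$ and an even integer $M\ge4$. Set
$$
N=MW,\qquad \theta=1-1/W,\qquad \eta=10^{-5},\qquad \sigma=1/(20W).
$$
For $n>N$, equip $Y=\mathbb R^{n-1}$ with the inner product $\langle y,y'\rangle=W^{-1}\sum_iy_iy_i'$. Norms and gradients refer to this inner product. The first $N$ coordinates form the *chain*. Vectors in $\mathbb R^N$ are extended by zero, and functions on $\mathbb R^N$ ignore the other coordinates. For $i\le N$, define
$$
(Ty)_i=\frac1W\sum_{l<i}\theta^{i-1-l}y_l,\qquad A=I-T,\qquad b_i=\theta^{i-1},\qquad u(y)=Ay-b .
$$
So $u_i$ is the error of predicting $y_i$ by a moving average of its predecessors, initialized at $1$. The matrix $T$ is nonnegative and strictly lower triangular, with row and column sums at most $1$. Hence $A$ is invertible on $\mathbb R^N$, $\|T\|\le1$, and
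$$
\langle w,Aw\rangle\ge\tfrac12\|Aw\|^2,\qquad |(Tw)_i|\le\|w\|. \tag{5}
$$
For $0\le j\le N$, the *front* $\pi^j$ has its first $j$ entries equal to $1$ and the others equal to $0$. The vector $f^j=-u(\pi^j)$ vanishes for $i\le j$ and equals $\theta^{i-j-1}$ for $j<i\le N$. It satisfies $\|f^j\|\le1$ and $(Tf^j)_i\le1/(e\theta)\le0.4$.

**Three functions.** Let $\xi_1,\dots,\xi_N$ be independent, with a fixed smooth even density supported in $[-1,1]$ and of finite Fisher information. Let $\Pi$ be the convex hull of the fronts. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $\frac12$ and to $1$ above $1$. Define
$$
\begin{aligned}
H(y)&=\mathbb E\max_{\pi\in\Pi}\Bigl\{\langle\pi,\,y+\sigma\xi-2\eta\mathbf 1\rangle-\tfrac\eta2\|\pi\|^2\Bigr\},\\
\Gamma(y)&=\log\mathbb E\max\Bigl\{\tfrac12,\ \max_{i\le N}\bigl(-u_i(y)+\sigma\xi_i\bigr)\Bigr\},\\
\chi(y)&=\chi_0\Bigl(\frac4{\eta^2N}\sum_{N/2<i\le N}y_i^2\Bigr),
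\end{aligned}
$$
and $G(y)=\frac12\|y\|^2-H(y)$. The function $G$ pulls the state towards a front, $\Gamma$ advances that front, and $\chi$ detects the end of the chain.

Call $j$ *admissible* for $y$ if
$$
\sum_{j<i\le l}(y_i-4\eta)\le0\quad(j<l\le N),\qquad\sum_{l<i\le j}(y_i-\eta)\ge0\quad(0\le l<j).
$$

**Lemma 2 (One coordinate at a time).** *The functions $H,\Gamma,\chi$ are smooth and have the following properties.*

1. *$\nabla H(y)$ is a convex combination of admissible fronts, and $0\le H\le\sqrt M\|y\|$.*
2. *$\|\nabla^2H\|\lesssim1$, $\|\nabla^3H\|\lesssim W^{3/2}$, $|\langle\nabla\Gamma,w\rangle|\le2\sqrt W\|Aw\|$, $\|\nabla^2\Gamma\|\lesssim W^2$, and $\|\nabla\chi\|+\|\nabla^2\chi\|\lesssim1$.*
3. *Let $1\le\ell\le N/2$. On the set where $|y_i|<\sigma$ for $\ell\le i\le N$, we have $\chi=0$, and $H,\Gamma$ depend only on $y_1,\dots,y_\ell$. Moreover, $H(0)=\Gamma(0)=0$.*

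*Proof.* Smoothness of $H$ and $\Gamma$ follows from convolution with the density of $\xi$.

(1) For fixed $\xi$, the gradient of the maximum is its maximizer $\pi^*$, which is a $1/\eta$-Lipschitz function of $y$. By first-order optimality, $\pi^*$ is a convex combination of fronts whose indices maximize $\sum_{i\le j}(y_i-\eta_i)$, where $\eta_i=2\eta+\eta\pi_i^*-\sigma\xi_i\in(\eta,4\eta)$. Such indices are admissible. The bounds on $H$ follow from $0\in\Pi$, $\sigma\le2\eta$ and $\|\pi\|^2\le M$.

(2) Differentiating the density of $\sigma\xi$ along $w$ gives a score with mean zero and standard deviation $O(\sqrt W\|w\|/\sigma)=O(W^{3/2}\|w\|)$. So one further derivative of a smoothed bounded function costs a factor $O(W^{3/2})$. Apply this to the Hessian of the maximum in $H$, which is bounded almost everywhere. Apply it also to the derivative of the maximum in $\Gamma$, which is bounded by $\max_i|(Aw)_i|\le\sqrt W\|Aw\|$. The logarithm preserves these orders because its argument is at least $\frac12$. The bounds on $\chi$ follow from the chain rule.

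(3) The claim on $\chi$ holds because $\sigma\le\eta/20$. An admissible $j\ge1$ has $y_j\ge\eta$, so $j<\ell$, and part 1 gives the claim on $H$.

For $\Gamma$, let $a_i=y_i-u_i$, so that $a_{i+1}=\theta a_i+y_i/W$. Suppose that $i>\ell$ and $-u_i+\sigma\xi_i\ge\frac12$. Then $a_i\ge\frac12-2\sigma$ and $a_i\le\theta^{i-\ell}a_\ell+\sigma$. Consequently
$$
a_\ell\ge a_i-\sigma+(\tfrac12-3\sigma)/W\ge a_i+8\sigma .
$$
Entry $\ell$ of the maximum thus exceeds entry $i$. Only $u_1,\dots,u_\ell$ matter, and they depend only on $y_1,\dots,y_\ell$. At $y=0$, the maximizer in $H$ is $\pi=0$, and the maximum in $\Gamma$ is $1+\sigma\xi_1$. $\square$

The next lemma shows that the landscape decreases at a uniform rate along the error of the chain, even after this error has been clipped to a bounded size.

**Lemma 3 (Uniform descent).** *Suppose that $\psi=u(y-\kappa\psi)$, where $\kappa\ge0$ and $\|\psi\|\le3$, and that $\kappa\le\eta$ if $\|\psi\|\le2$. Then*
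$$
\langle\nabla G+\nabla\Gamma,\psi\rangle+\chi\gtrsim1+\kappa,\qquad|\langle\nabla\Gamma,\psi\rangle|\lesssim(1+\kappa)^{-1}.
$$

*Proof.* *The term $G$.* Let $j$ be admissible. Since $f^j$ is nonnegative and decreasing after $j$, summation by parts gives $\langle f^j,y\rangle\le4\eta$. Put $p=y-\kappa\psi$. Then $\psi+f^j=A(p-\pi^j)$ and $\langle f^j,\pi^j\rangle=0$. By (5),
$$
\langle\psi,y-\pi^j\rangle\ge\tfrac12\|\psi+f^j\|^2-4\eta+\kappa\langle\psi,\psi+f^j\rangle. \tag{6}
$$
The right side is at least $\frac12-4\eta+2\kappa$ if $\|\psi\|\ge2$, and at least $\frac12\|\psi+f^j\|^2-5\eta$ otherwise. By Lemma 2, $\langle\nabla G,\psi\rangle$ is an average of the left sides.

*The term $\Gamma$.* Write $u=u(y)$ and $m=\max\{0,\max_i(-u_i)\}$. We have $u=(1+\kappa)\psi-\kappa T\psi$. Induction on $i$ gives $-\psi_i\le m$, and hence $(T\psi)_i\ge-m$. The same identity gives $(1+\kappa)A\psi=u-T\psi$, so
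$$
(1+\kappa)\langle\nabla\Gamma,\psi\rangle=e^{-\Gamma}\,\mathbb E\bigl[-u_{i^*}+(T\psi)_{i^*}\bigr]. \tag{7}
$$
Here $i^*$ is the maximizing index, and the bracket is read as zero when the maximum is $\frac12$. We have $m-2\sigma\le-u_{i^*}\le m$, and $e^\Gamma$ is within $\sigma$ of $\max\{\frac12,m\}$. Thus $\langle\nabla\Gamma,\psi\rangle\ge-4\sigma\ge-\eta$. With $|(T\psi)_i|\le3$, equation (7) also gives the second claim.

*Combining them.* The first claim now follows in each of three cases:

- $\|\psi\|\ge2$, by (6).
- $\|\psi\|<2$ and $\|\psi+f^j\|\ge0.02$ for every admissible $j$, since $\frac12(0.02)^2>6\eta$.
- $\|\psi\|<2$ and some admissible $j$ exceeds $N-W$. Then $y$ has average at least $\eta$ on $(N/2,j]$, an interval of at least $N/4$ indices, so $\chi=1$.

In the remaining case, $\|\psi\|<2$ and $\|\psi+f^j\|<0.02$ for some $j\le N-W$. Then $\|u+f^j\|\le0.02+4\eta$. At least $W/10$ entries of $f^j$ are at least $0.9$, which forces $m\ge0.8$. By (5), $(T\psi)_i\ge-0.42$ for all $i$. Equation (7) gives
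$$
\langle\nabla\Gamma,\psi\rangle\ge\frac{m-2\sigma-0.42}{(1+\eta)(m+\sigma)}\ge0.4,
$$
while $\langle\nabla G,\psi\rangle\ge-5\eta$. $\square$

### A.4 The loop

Let $\alpha>0$ be a small absolute constant, to be fixed below. For $0<\mu\le\alpha^3$, choose
$$
\gamma=\sqrt\alpha\,\mu,\qquad \frac{\alpha^2}{2\mu}\le M\le\frac{\alpha^2}\mu,\qquad 10^5\le W\le\frac{\alpha^2}\mu. \tag{8}
$$
The state is $x=(y,z)\in Y\times\mathbb R$, a Euclidean space of dimension $n$. The coordinate $z$ is the hidden unit. Define
$$
\Omega_\ell=\bigl\{(y,z):\ |y_i|<\sigma\text{ for }\ell\le i\le N,\ \ |z|<\alpha^2/4\bigr\}.
$$

**Proposition 2 (The masked loop).** *There are absolute constants $\alpha,c_1>0$ and $C_1\ge1$ such that, for all parameters as in (8) and every $n>N$, there is a smooth map $S$ of $Y\times\mathbb R$ with*
$$
\|J_S\|\le1-c_1\mu,\qquad\operatorname{Lip}(J_S)\le C_1(1+\mu W^2),
$$
*whose energy on $\Omega_{N/2}$ is*
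$$
E(x)=\tfrac12+\gamma\bigl(\tfrac12\|x\|^2-H(y)+\Gamma(y)\bigr). \tag{9}
$$
*In particular, $E_0=\frac12$ and $E\ge0.99E_0$ on $\Omega_{N/2}$.*

*Proof.* In Steps 1–4, implied constants do not depend on $\alpha$. We write $X\ll X'$ for $|X|\lesssim\alpha^{1/4}X'$. We first define everything in terms of $y$ and an auxiliary variable $s\in(-\alpha^2,\alpha^2)$. The symbol $d$ denotes the derivative along a fixed tangent vector $(dy,ds)$.

*Step 1: clipping the error.* Fix a smooth nondecreasing $\kappa_0:[0,9)\to[0,\infty)$ that vanishes on $[0,4]$ and equals $1/(9-\cdot)$ near $9$. Then $\kappa_0'\lesssim(1+\kappa_0)^2$ and $|\kappa_0''|\lesssim(1+\kappa_0)^3$. Define $\psi(y,s)\in\mathbb R^N$, with $\|\psi\|<3$, by
$$
\psi=u(y-\kappa\psi),\qquad\kappa=\kappa_0(\|\psi\|^2)+\alpha(s+\alpha^2).
$$
This is a Yosida regularization of $u$ with a self-consistent parameter. On the chain coordinates it reads $y=A^{-1}(\psi+b)+\kappa\psi$. The right side is a proper function of $\psi$ on the open ball, and by (5) its Jacobian has symmetric part at least $\frac12+\kappa$. It is therefore a diffeomorphism onto $\mathbb R^N$. So $\psi$ is well defined and smooth, and it satisfies the hypotheses of Lemma 3.

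Put $w=dy-\alpha\psi\,ds$. On the chain coordinates,
$$
w=(A^{-1}+\kappa)\,d\psi+2\kappa_0'\langle\psi,d\psi\rangle\psi .
$$
By (5), Lemma 2 and the second claim of Lemma 3,
$$
\langle w,d\psi\rangle\ge(\tfrac12+\kappa)\|d\psi\|^2,\qquad|\langle\nabla\Gamma,w\rangle|\lesssim\sqrt W(1+\kappa)\|d\psi\|. \tag{10}
$$

*Step 2: the residual.* Let $k:(-\alpha^2,\alpha^2)\to\mathbb R$ be smooth, odd and nondecreasing, zero for $|s|\le\alpha^2/2$, and equal to $1/(\alpha^2-s)$ near $\alpha^2$. Set
$$
F=\alpha\psi+\mu y-s\gamma\nabla G,\qquad V=1+2\gamma(G+\Gamma+s\chi),\qquad\rho=\Bigl(\frac{V-\|F\|^2}{1-\gamma s^2}\Bigr)^{1/2},
$$
and define
$$
z=s\rho+k(s),\qquad r=\bigl(F,\ \rho+k(s)\bigr),\qquad S=x-r .
$$
We also write
$$
g=\gamma(\nabla G+\nabla\Gamma+s\nabla\chi),\qquad\Sigma=\gamma\bigl(\alpha(1+\kappa)+\mu\|y\|^2\bigr).
$$
By Lemma 2 and (8), we have $V\asymp1+\gamma\|y\|^2$ and
$$
\gamma^2\|\nabla G\|^2+\|g\|^2\lesssim\gamma^2\bigl(\|y\|^2+\alpha^2/\mu\bigr),\qquad\|F-\alpha\psi\|^2\lesssim\mu^2\|y\|^2+\mu\alpha^2 .
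$$
Since $\gamma/\mu=\sqrt\alpha$, these imply
$$
\begin{gathered}
\|F\|^2\ll V,\qquad\|g\|^2\lesssim\gamma V,\qquad\alpha\gamma V\lesssim\Sigma,\\
\gamma^2\|\nabla G\|^2+\|g\|^2+\alpha\|F-\alpha\psi\|^2+\mu\|F\|^2+\gamma^2V\ll\Sigma .
\end{gathered}\tag{11}
$$
For small $\alpha$, it follows that $\rho$ is smooth, $\rho^2\asymp V$ and $\rho\ge\frac12$. Differentiating the definitions gives
$$
dF=\alpha\,d\psi+P\,dy-\gamma\nabla G\,ds,\qquad P=\mu I-s\gamma\nabla^2G, \tag{12}
$$
$$
\rho\,d\rho=\langle g,dy\rangle+\gamma\chi\,ds-\langle F,dF\rangle+\gamma s\rho\,(\rho\,ds+s\,d\rho), \tag{13}
$$
where $\frac\mu2I\preceq P\preceq2\mu I$.

Taking $dy=0$ in (10), (12) and (13) shows that $\|\partial_sF\|+|\partial_s\rho|\lesssim\rho$. Hence $\partial_sz\ge\rho/2+k'$. Since $k$ is unbounded in both directions, $(y,s)\mapsto(y,z)$ is a diffeomorphism onto $Y\times\mathbb R$. Thus $S$ is smooth and defined everywhere.

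*Step 3: the energy.* If $|z|<\alpha^2/4$, then $|s|<\alpha^2/2$ and $k=0$. In that case
$$
\|r\|^2=\|F\|^2+\rho^2=V+\gamma s^2\rho^2=V+\gamma z^2 .
$$
On $\Omega_{N/2}$ we also have $\chi=0$, which proves (9). The lower bound on $E$ follows from $G\ge-M/2$, $\Gamma\ge-\log2$ and $\gamma M\le\alpha^{5/2}$.

*Step 4: contraction.* Put $v=dy-F\,ds$ and
$$
\mathcal D=\alpha(1+\kappa)\|d\psi\|^2+\mu\|v\|^2+\Sigma\,ds^2 .
$$
By (11)–(13),
$$
\begin{aligned}
\|dF\|^2&\lesssim\alpha^2\|d\psi\|^2+\mu^2\|v\|^2+\bigl(\mu^2\|F\|^2+\gamma^2\|\nabla G\|^2\bigr)ds^2\ll\mathcal D,\\
d\rho^2&\lesssim\gamma\|v\|^2+\bigl(\|g\|^2+\gamma^2V\bigr)ds^2+\|dF\|^2\ll\mathcal D .
\end{aligned}\tag{14}
$$

The main quantity is $\mathcal I=\langle dy,dF\rangle+\rho\,d\rho\,ds$. By (13),
$$
\mathcal I=\langle v,dF\rangle+\langle g,dy\rangle ds+\gamma\chi\,ds^2+\gamma s\rho(\rho\,ds+s\,d\rho)ds .
$$
Insert (12). Write $dy=v+F\,ds$ where it meets $P$ or $\nabla G$, and $dy=w+\alpha\psi\,ds$ where it meets $\nabla\Gamma$. The two terms $\pm\gamma\langle\nabla G,v\rangle ds$ cancel, which is the purpose of the term $-s\gamma\nabla G$ in $F$. We obtain
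$$
\mathcal I=\alpha\langle w,d\psi\rangle+\langle v,Pv\rangle+\gamma\Bigl[\alpha\langle\nabla G+\nabla\Gamma,\psi\rangle+\chi+\mu\langle\nabla G,y\rangle\Bigr]ds^2+\mathcal R, \tag{15}
$$
where
$$
\begin{aligned}
\mathcal R={}&-\alpha\langle F-\alpha\psi,d\psi\rangle ds+\langle v,PF\rangle ds-s\gamma^2\|\nabla G\|^2ds^2\\
&+\gamma\langle\nabla\Gamma,w\rangle ds+\gamma s\langle\nabla\chi,dy\rangle ds+\gamma s\rho(\rho\,ds+s\,d\rho)ds .
\end{aligned}
$$
Each term of $\mathcal R$ is $\ll\mathcal D$:

- For the first three, use Cauchy–Schwarz and (11).
- For the fourth, use (10) and $\gamma^2W(1+\kappa)/\alpha\le\sqrt\alpha\,\Sigma$. This is where the upper bound on $W$ is essential.
- For the last two, use $|s|\le\alpha^2$, $\|F\|\lesssim V$, $\alpha\gamma V\lesssim\Sigma$ and (14).

By Lemma 2, $\mu\langle\nabla G,y\rangle\ge\frac12(\mu\|y\|^2-\alpha^2)$. With Lemma 3 and $\chi\ge\alpha\chi$, the third term of (15) is therefore $\gtrsim\Sigma\,ds^2$. Using (10) for the first term, we conclude that $\mathcal I\gtrsim\mathcal D$ for small $\alpha$.

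Now $dz=\rho\,ds+s\,d\rho+dk$. Expanding $\|dx\|^2-\|dS\|^2=2\langle dx,dr\rangle-\|dr\|^2$ gives
$$
\|dx\|^2-\|dS\|^2=2\mathcal I+2\rho k'\,ds^2-\|dF\|^2+(2s-1)d\rho^2+2s\,d\rho\,dk+dk^2 .
$$
By (14), this is $\gtrsim\mathcal D+dk^2$. On the other hand,
$$
\|dx\|^2\lesssim\|v\|^2+V\,ds^2+d\rho^2+dk^2\lesssim\frac{\mathcal D+dk^2}{\alpha\gamma}.
$$
So $1-\|J_S\|^2\gtrsim\alpha\gamma$. We now fix $\alpha$, which gives the bound on $\|J_S\|$.

*Step 5: second derivatives.* Constants may now depend on the fixed $\alpha$. Put $B=1+\mu W^2$.

Along a unit vector in $(y,s)$, (10) gives $\|d\psi\|\lesssim(1+\kappa)^{-1}$, and hence $|d\kappa|\lesssim1+\kappa$. Differentiating the equation for $\psi$ twice gives
$$
(A^{-1}+\kappa)d^2\psi+2\kappa_0'\langle\psi,d^2\psi\rangle\psi=-2\,d\kappa\,d\psi-\bigl(2\kappa_0'\|d\psi\|^2+4\kappa_0''\langle\psi,d\psi\rangle^2\bigr)\psi .
$$
The right side is $O(1+\kappa)$, and the operator on the left has symmetric part at least $\frac12+\kappa$. So $\|d^2\psi\|\lesssim1$.

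Consider vectors with $\|dy\|+\rho|ds|\lesssim1$. By Lemma 2 and (12),
$$
\|dF\|\lesssim1,\qquad\|d^2F\|\lesssim B,\qquad|dV|\lesssim\rho,\qquad|d^2V|\lesssim B .
$$
Since $\|F\|\lesssim\rho$, the first two derivatives of $\rho^2$ are $O(\rho)$ and $O(B\rho)$. Hence $|d\rho|\lesssim1$ and $|d^2\rho|\lesssim B$.

Finally, move along a straight line in $(y,z)$ at unit speed. Differentiating $z=s\rho+k$ gives $|\dot s|\lesssim1/(\rho+k')$. Differentiating again, and using $|k''|\lesssim(1+k')^2$, gives $|\ddot s|\lesssim B/(\rho+k')$. Since $r=(F,\ z+(1-s)\rho)$ and $\|\partial_sF\|+|\partial_s\rho|\lesssim\rho$, we get $\|\ddot r\|\lesssim B$. Polarization gives the bound on $\operatorname{Lip}(J_S)$. $\square$

### A.5 Lower bounds

**Theorem 4 (Formal version of the lower bounds).** *For each $L$ there are $c_L,K_L>0$ with the following property. Let $K\ge K_L$ and $\Lambda\in[1,\infty]$, and put $T_*=c_LK^{3/2}\min\{\Lambda,K\}^{1/2}$.*

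1. *There is a smooth loop in $\mathcal C_L(K,\Lambda)$ on which every span method using at most $T_*$ rounds outputs a state with $E\ge0.99E_0$.*
2. *On this loop, for every locally integrable $\lambda(t)\ge0$, the solution of $\ddot x+\lambda(t)\dot x+\nabla E=0$ starting from rest at $0$ has $E\ge0.99E_0$ for all $t\le c_LK^{3/2}$.*
3. *Let $L=1$ and $Q,R\ge1$. There is a distribution over smooth loops in $\mathcal C_1(K,\Lambda)$, with $\|r(0)\|=1$ and width polynomial in $K$, $R$ and $\log Q$, such that the following holds. Any randomized energy-based algorithm that uses at most $T_*$ rounds of $Q$ queries, and keeps its queries and output in the ball of radius $R$, outputs a state with $E\ge0.99E_0$ with probability at least $0.99$.*
4. *Let $L=1$. Every deterministic energy-based algorithm that uses at most $T_*$ rounds of $Q$ queries, of any norm, outputs a state with $E\ge0.99E_0$ on some smooth loop in $\mathcal C_1(K,\Lambda)$.*

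*Proof.* *Choice of parameters.* Take the residual $r$ of Proposition 2 and replace it by $r(\vartheta x)$, where $\vartheta=(2C_1\sqrt L)^{-1/2}$. The new prediction map has Jacobian $(1-\vartheta)I+\vartheta J_S(\vartheta x)$. Use this map on all $L$ edges, and choose
$$
\mu=\frac1{\vartheta c_1K},\qquad W=\Bigl\lfloor\min\bigl\{\sqrt{\Lambda/\mu},\ \alpha^2/\mu\bigr\}\Bigr\rfloor .
$$
For large $K$, this is compatible with (8). The contraction factor is at most $1-1/K$, and the nonlinearity is at most $(1+\mu W^2)/2\le\Lambda$. With constants depending on $L$,
$$
M\asymp K,\qquad N=MW\asymp K^{3/2}\min\{\Lambda,K\}^{1/2}.
$$
Choose $c_L$ so that $T_*+1\le N/2$.

At a diagonal state $(x,\dots,x)$, the gradient of the loop energy consists of $L$ copies of the one-vertex gradient. The same holds for Hessian products with diagonal vectors. Span methods and inertial dynamics therefore stay on the diagonal, and it suffices to treat one vertex. The factor $\vartheta\le1$ only rescales space and time by constants, so we omit it from the notation.

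By (9) and Lemma 2, for $\ell\le N/2$ the energy agrees on the open set $\Omega_\ell$ with
$$
E^\ell(x)=\tfrac12+\tfrac\gamma2\|x\|^2+\gamma(\Gamma-H)(y_1,\dots,y_\ell,0,\dots,0). \tag{16}
$$

*Part 1.* By (16) and induction, every vector returned in the first $\ell$ rounds is supported on the first $\ell$ chain coordinates. The output therefore lies in $\Omega_{N/2}$.

*Part 2.* Let $t_\ell$ be the first exit time from $\Omega_\ell$. Until that time, every coordinate other than the first $\ell$ solves a homogeneous linear equation with zero initial data, so it stays at zero. The exit must therefore occur through $|y_\ell|=\sigma$.

At time $t_\ell$, the orthonormal coordinate $y_{\ell+1}/\sqrt W$ is at rest at zero. Until $t_{\ell+1}$, the force on it is $O(\gamma\sqrt W)$ by Lemma 2. Friction cannot increase its speed, and it must travel a distance $\sigma/\sqrt W$. Hence $t_{\ell+1}-t_\ell\gtrsim1/(W\sqrt\gamma)$. Summing over $\ell<N/2$ gives $t_{N/2}\gtrsim M/\sqrt\gamma\asymp K^{3/2}$. We decrease $c_L$ if necessary.

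*Part 3.* Conjugate the loop by a Haar-random orthogonal map. Let $U_1,\dots,U_N$ be the resulting unit directions of the chain, and $U_{N+1}$ that of the hidden unit. The function $E^\ell$ depends on the rotation only through $U_1,\dots,U_\ell$.

Run the algorithm against a substitute oracle that answers round $\ell$ using $E^\ell$, and treat the output as one more round. The queries of round $\ell$ depend only on the random seed and $U_1,\dots,U_{\ell-1}$. Given these, each $U_i$ with $i\ge\ell$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. With $\tau_0=\min\{\sigma/\sqrt W,\alpha^2/4\}$, each such query $x$ satisfies
$$
\Pr\bigl(|\langle U_i,x\rangle|\ge\tau_0\bigr)\le2\exp\Bigl(-\frac{(n-N)\tau_0^2}{2R^2}\Bigr).
$$
Take $n-N$ to be a large constant times $R^2W^3\log(NQ)$. By a union bound, with probability at least $0.99$, every query of every round $\ell$ lies in the rotated $\Omega_\ell$. On this event the two oracles return the same germs, so by induction the true and substitute runs coincide. The output then lies in the rotated $\Omega_{N/2}$.

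*Part 4.* Take $n>N+1+Q(T_*+1)$ and use the same substitute oracle. After seeing the queries of round $\ell$, choose $U_\ell$ orthogonal to all queries so far and to the earlier directions. At the end, choose the remaining directions orthogonal to all queries, to the output and to the earlier directions. Every answer is then correct for the resulting loop, and the output lies in the rotated $\Omega_{N/2}$. $\square$

Algorithms 1 and 2 are span methods, so Theorems 3 and 4 together prove Theorems 1 and 2.

### A.6 Reading the errors

*Proof of Proposition 1.* Block $i$ of the gradient is
$$
\nabla_iE(x)=x_i-\phi_i(x_{i-1})-J_{\phi_{i+1}}(x_i)^\top\bigl(x_{i+1}-\phi_{i+1}(x_i)\bigr).
$$
For $L\ge3$, the vertices $i-1$, $i$ and $i+1$ are distinct. Starting from $x=0$ and setting only $x_{i-1}=w$ changes this block by $\phi_i(0)-\phi_i(w)$. Setting only $x_{i+1}=w$ changes it by $-J_{\phi_{i+1}}(0)^\top w$. Once $\nabla E(0)$ is known, one round of $L$ gradient queries therefore evaluates either $S(x)-S(0)$ or $J_S(0)^\top x$, at any $x$.

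The vector $r(0)=-S(0)$ is the fixed point of the $q$-contraction $w\mapsto\nabla E(0)+J_S(0)^\top w$. Iterating it $m$ times from zero gives $\hat r$ with $\|\hat r-r(0)\|\le q^m\|r(0)\|$. Now iterate the $q$-contraction $x\mapsto S(x)-S(0)-\hat r$ another $m$ times from zero. The result satisfies
$$
\|r(x)\|\le q^m\|\hat r\|+\|\hat r-r(0)\|\le3q^m\|r(0)\| .
$$
Taking $m=O(K\log(1/\epsilon))$ completes the proof. $\square$
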